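# BranchLogLog: set sketching when items arrive one bit at a time

Claude

*Autonomous unpublished manuscript*

**Abstract.** HyperMinHash estimates cardinalities and Jaccard indices from $O(\log\log n)$ bits, provided that a random oracle can hash each item whole. We ask how much memory is needed when the item itself must pass through that memory, one bit at a time. For items of $\Theta(\log n)$ bits and constant accuracy, the answer is $\Theta(\log n/\log\log n)$ bits, even with a free random oracle. For items of $\log^{1+\Omega(1)}n$ bits it is $\Theta(\log n)$, so ordinary MinHash is again optimal. Merely delivering each item in two pieces forces $\Omega(\sqrt{\log n})$ bits. The lower bounds hold for all streaming algorithms, mergeable or not. The matching sub-logarithmic upper bound comes from a new sketch, BranchLogLog, which supports streaming updates and lossless unions.

## 1 Introduction

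The items that we count and compare are rarely atomic. A network flow is a source address followed by a destination address, and a URL is a string of characters. Before a sketch can be updated, the item has to be read and hashed, and the hash function needs memory of its own. When the sketch has only $O(\log\log n)$ bits, this scratch space is exponentially larger than the sketch. It is natural to ask whether it can be removed.

### 1.1 HyperMinHash

MinHash [1] keeps a minimum hash value of $O(\log n)$ bits in each bucket. Yu and Weber [2] store that value in floating point. At constant accuracy, their HyperMinHash sketch has $O(\log\log n)$ bits, can be merged, and estimates both cardinality and Jaccard index. They work with a random oracle.

One of their objections to $b$-bit MinHash [3] is that its fingerprint is small only when finished, since generating it takes logarithmic space. HyperMinHash removes this cost from the buckets. However, it still submits each item to the oracle in one piece. An iterated hash function would avoid holding the item, but its chaining value needs about $\log n$ bits to take $n$ different values. We ask whether a different design could avoid logarithmic space during generation altogether.

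### 1.2 Count-distinct space bounds

Without an oracle, counting distinct items takes $\Theta(\epsilon^{-2}+\log n)$ bits [4], [5]. The logarithmic term pays for storing randomness, and with an oracle $O(\log\log n)$ bits suffice at constant accuracy [6], [7]. Later sketches improve constants or estimators [8], [9], but all of them hash whole items. Karppa [9] explicitly charges $O(\log n)$ auxiliary bits for the hash value.

We know of no earlier $o(\log n)$ upper bound for items read bit by bit, and of no lower bound beyond $\Omega(\log\log n)$. Two-party reductions that split the stream between items cannot improve the latter, because each party can hash its own items.

### 1.3 Hashing in pieces

Joux [10] observed that iterated hash functions have large multicollisions, obtained by taking a product of collisions in separate blocks. Our hard inputs are also products, but they must be chosen without seeing the oracle, and they must defeat every algorithm. We also use a martingale argument of Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy [11]. For the upper bound, we borrow Cohen's idea [12] of estimating a capped sum by counting distinct derived keys.

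### 1.4 Sketching without scratch space

We show that for items of $\ell$ bits, where $\log n\le \ell\le n$, the memory needed at constant accuracy is

$$\Theta\!\left(\log n\cdot\min\left\{1,\ \frac{\log(2\ell/\log n)}{\log\log n}\right\}\right).$$

Thus double logarithmic memory is impossible, but for short items the logarithmic chaining value can be shortened by an unbounded factor. We also quantify how a smaller sketch forces a larger scratch space.

## 2 Methods

Throughout, logarithms are base 2, $L=\log n$, and $n$ is large. The letters $c$ and $C$ denote positive constants. We begin with the intuition.

Suppose that an item has $k$ fields, and that we can carry only about $\beta$ bits from one field to the next. If many items differ only in fields already read, their short hashes collide and we undercount. Subsampling the items early prevents these collisions. However, subsampling early is unsafe when most items share the same prefix. The right time to subsample therefore depends on the set.

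In total we must subsample about $J\approx L/\beta$ times, each time by a factor $2^\beta$. There are about $\binom{J+k}{k}$ schedules for doing so. BranchLogLog keeps one counter for each schedule and choice of signs, and the signs cancel the overcounting between schedules.

The lower bound says that these schedules are unavoidable. We hide a product set $U_1\times\dots\times U_k$ in a stream of heavily repeated items. An $s$-bit sketch can stay alert to only $O(s)$ choices of the sizes $|U_i|$, and it overlooks products of other shapes.

### 2.1 Implementation details

#### 2.1.1 BranchLogLog sketch

Fix an integer $\beta$, and let $B=2^\beta$ and $J=\lceil 2L/\beta\rceil$. Consider a tree of depth $k$. Every internal node has a child labelled $0$, and children labelled $(j,+)$ and $(j,-)$ for each $j\ge1$. Reading the labels other than $0$ on the path to a node $v$, we define:

- its *height*, the sum of the values $j$;
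- its *weight* $\omega_v$, the product of the values $\pm B^j$;
- its *colour*, the last sign, or $+$ if there is none.

Let $T$ be the number of nodes of height at most $J$. Each leaf among them holds a count-distinct counter for strings of $2\beta$ bits.

The oracle $H$ returns independent uniform $\beta$-bit words $(g,h_1,h_2,\dots)$. Let $z$ be the number of zero words at the start of $h_1,h_2,\dots$. A *token* consists of a node and a $2\beta$-bit register.

```
function Insert(x_1, ..., x_k)
    tokens ← {(root, 0)}
    for i = 1 to k
        for each token (v, σ)
            get (g, h_1, h_2, ...) and z from H(i, colour(v), σ, x_i)
        if every token has z = 0
            move each token to its child 0, with register (g, h_1)
        else
            choose the first token with z ≥ 1 and discard any other
            replace it by child (z,+) with register (g, h_{z+1})
                      and child (z,−) with register (g, 0)
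            if their height exceeds J, skip the rest of the item
    for each token (v, σ), insert σ into the counter of leaf v
```

There are never more than two tokens, and two tokens always have opposite colours.

Each counter consists of $O(\delta^{-3})$ independent LogLog registers [6], [7] of $O(\log\beta)$ bits. After $m$ distinct insertions, a register is at most $e$ with probability $(1-2^{-e})^m$. Inverting one of these empirical frequencies that lies in $[0.4,0.8]$ gives $m$ within a factor $1\pm\delta$, with probability $1-\delta$. We take $\delta=\epsilon/(200T)$.

#### 2.1.2 Union

We take the maximum of corresponding LogLog registers. The result is exactly the sketch of the union.

#### 2.1.3 Estimating cardinality

We return $\sum_v\omega_v\hat m_v$, where $\hat m_v$ is the estimate of the counter at leaf $v$.

#### 2.1.4 Computing Jaccard index

We estimate $|X|$, $|X'|$ and $|X\cup X'|$, and apply inclusion–exclusion. Relative error $\epsilon$ in these gives additive error $O(\epsilon)$ in the Jaccard index.

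### 2.2 Proofs

We first define the model.

**Definition 1.** Items are tuples $x\in\Sigma^k$, read one field at a time. They are *bit-serial of length $\ell$* if $\Sigma=\{0,1\}$ and $k=\ell$.

An algorithm first draws a *table*, of arbitrary size and distribution, independently of the stream. The table specifies a start state and, for each position $i$ and value $y\in\Sigma$, a stochastic matrix $F_i(y)$ that updates the state.

The algorithm has *memory* $b$ if it has at most $2^b$ states. It has *sketch size* $s$, where $1\le s\le b$, if at most $2^s$ states occur between items. Its answer is any function of the table and the final state, or of two final states for the Jaccard index. The answer must be correct with probability $2/3$ on all streams of at most $n$ items.

The oracle, fresh coins and the position within the current item are therefore free. Anything else, including a count of items read, must be stored. Charging $\log\ell$ bits for the position would change none of our bounds.

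By *constant accuracy* we mean either a factor $1\pm\epsilon$ for cardinality or additive error $\epsilon$ for the Jaccard index, for a fixed $\epsilon<1/2$. Constants may depend on $\epsilon$. Our main theorems hold for both problems.

**Theorem 1.** *For bit-serial items with $L\le\ell\le n$, the least memory giving constant accuracy is $\Theta(L\min\{1,\log(2\ell/L)/\log L\})$. It is attained by a mergeable sketch.*

**Theorem 2.** *Let $L\le\ell\le L^2$ and $b\le cL$. A bit-serial algorithm that estimates cardinality within a factor $\lambda$ satisfies*

$$\log(s\lambda)\ \ge\ c\,\frac{L\log(2\ell/L)}{b+\log L}-C .$$

*The same bound with $\lambda=1$ holds for constant accuracy.*

**Theorem 3.** *Fix $k\ge2$, and let items have $k$ fields of at least $L$ bits each. The least memory giving constant accuracy is $\Omega(L^{1-1/k})$ and $O(L^{1-c/k})$, where $c$ is absolute.*

We will derive these in Section 2.3 from two propositions, the first of which is the upper bound.

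**Proposition 4.** *Let $\Phi=\binom{J+k}{k}$ and $\beta\ge C\log(\Phi/\epsilon)$. BranchLogLog has sketch size $s\le(\Phi/\epsilon)^C\log\beta$ and memory $s+O(\beta)$. For $|X|\le 2n$, its estimate is within $\epsilon|X|$ of $|X|$ with probability at least $0.9$.*

The proof rests on a single step of the tree.

**Lemma 5.** *Give each of $m$ objects independent uniform words $(g,h_1,h_2,\dots)$. Among the objects with $h_1=\dots=h_j=0$, let $Y_j^+$ count the distinct pairs $(g,h_{j+1})$, and let $Y_j^-$ count the distinct values $g$. Put $Z_0=Y_0^+$, and $Z_j=Y_j^+-Y_j^-$ for $j\ge1$. Then*

$$\mathbb E\,\Big|\sum_{j\ge0}B^jZ_j-m\Big|\le \frac{7m}{\sqrt B}.$$

*Proof.* Let $\psi(y)=y(1-(1-1/y)^m)$. Then $\mathbb E B^jY_j^+=\psi(B^{j+2})$ and $\mathbb E B^jY_j^-=\psi(B^{j+1})$. The expectations of the nonnegative terms $B^jZ_j$ thus telescope to $\lim_{y\to\infty}\psi(y)=m$. It remains to sum $B^j\,\mathbb E|Z_j-\mathbb EZ_j|$ over three ranges of $j$.

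If $B^{j+3}\le m$, we use $0\le Z_j\le B^2$. These terms total at most $2m/B$.

If $B^j>m$, we bound $Z_j$ by the number of pairs of surviving objects with equal $g$. This gives $\mathbb EZ_j\le m^2B^{-2j-1}/2$, so these terms also total at most $2m/B$.

At most three values of $j$ remain. For $j\ge1$, deleting an object changes $Z_j$ by at most one, and only if that object survives together with another having the same $g$. This has probability at most $mB^{-2j-1}$. The Efron–Stein inequality gives $\operatorname{Var}(B^jZ_j)\le m^2/B$. The same argument applied to $m-Z_0$ gives $\operatorname{Var}Z_0\le m^2/B^2$. Each remaining term is therefore at most $m/\sqrt B$. ∎

*Proof of Proposition 4.* We have $T\le(k+1)2^{\min(J,k)}\Phi\le\Phi^3$. This gives the space bounds, and lets us assume that $\sqrt B\ge\max\{2k,1600T/\epsilon\}$.

Consider first the *full process*, which never discards a token. Each token moves to child $0$ with register $(g,h_1)$. For every $1\le j\le z$, it also moves to $(j,+)$ with register $(g,h_{j+1})$ and to $(j,-)$ with register $(g,0)$. A given item then reaches $v$ with probability $1/|\omega_v|$.

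For $v$ at depth $i$, let $\mathcal K_v$ be the set of pairs (register at $v$, suffix $x_{>i}$) over the items $x\in X$ that reach $v$. Then $\mathbb E|\omega_v||\mathcal K_v|\le|X|$.

Condition on $\mathcal K_v$, which does not depend on the oracle at position $i+1$. Group its elements by $x_{>i+1}$, and apply Lemma 5 to each group. The triangle inequality yields

$$\mathbb E\,\Big|\omega_v|\mathcal K_v|-\sum_{u\text{ child of }v}\omega_u|\mathcal K_u|\Big|\le\frac{7|X|}{\sqrt B}.\tag{1}$$

An item that reaches a height above $J$ reaches a node of height exactly $J+1$ whose last label is not $0$. There are at most $(2k)^{J+1}$ such nodes. Hence this happens to some item with probability at most $2n(2k/B)^{J+1}\le2/\sqrt B$. Outside this event, the differences in (1), summed over internal nodes of height at most $J$, telescope to $|X|-\sum_{\text{leaves}}\omega_v|\mathcal K_v|$.

Now condition on an item reaching a given leaf of height at most $J$ in the full process. The actual algorithm follows the same path unless, at some step, either $z$ exceeds the value $j$ on the path or the other token has $z\ge1$. Each event has conditional probability at most $1/B$, the second because the other token queries the oracle with the opposite colour. The weighted count at each leaf therefore loses at most $2k|X|/B$ in expectation.

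These two kinds of error have total expectation at most $8T|X|/\sqrt B$, so they are below $\epsilon|X|/2$ with probability $0.99$. With probability $0.98$, all counters are accurate and $\sum_v|\omega_v||\mathcal K_v|\le100T|X|$. The counters then add at most $\epsilon|X|/2$ to the error. ∎

We turn to the lower bound. Fix an algorithm, and write $N=2^b$.

**Definition 2.** Let $J,D,d$ be positive integers. A *profile* is a vector $a$ of $k$ nonnegative integers with $\sum a_i=J$ and $2^{a_iD}\le|\Sigma|$. A random profile is *$(d,\Delta)$-spread* if, for every $\hat a\in\mathbb Z^k$, it differs from $\hat a$ in fewer than $d$ coordinates with probability at most $\Delta$. Its *random product* is $X=U_1\times\dots\times U_k$, where the $U_i\subseteq\Sigma$ are independent uniform subsets of sizes $2^{a_iD}$.

**Proposition 6.** *Suppose that a $(d,\Delta)$-spread profile exists, that $K\ge200kN^2$ and $2^D>K^4$, and that $\alpha$ is a power of two with*

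$$s\alpha\le\min\left\{\frac1{3000\Delta},\ \frac{K^d}{200N^2}\right\}.$$

*Put $\nu=2^{JD}$ and $w=\nu/\alpha$. There are a random list $M$ of $4w$ items and random streams $S_0,S_1$ of length at most $\nu^{12}$, all independent of the table, such that:*

1. *$S_0$ has the same set of items as $M$;*
2. *$S_1$ contains $M$, and has at least $\nu/2$ distinct items with probability $0.99$;*
3. *the laws of (table, $M$, final state) under $S_0$ and $S_1$ are within total variation distance $0.1$.*

There are at most $k^J$ profiles, so $\alpha\le1/\Delta\le k^J$. Hence $w$ is an integer and $w\ge K^3\ge 2s$.

From now on we fix the table. The letters $q,q'$ denote states between items, and $P_x=F_1(x_1)\cdots F_k(x_k)$. We write $\mathbb E_x$ for the average over uniform $x\in\Sigma^k$. The list $M=(y_1,\dots,y_{4w})$ consists of independent uniform items.

A *window* from a list $A$ consists of $w$ of its entries, drawn in random order without replacement. Let $P_A$ be the transition matrix of a random window. Let $P_{A,x}$ be that of a window in which a uniformly random position is overwritten by $x$. Define

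$$e_\eta(q,A,x)=\sum_{q':\,P_A(q,q')<\eta}P_{A,x}(q,q').$$

This is the probability that planting $x$ leads to a state that $A$ alone almost never produces. Our first lemma shows that it is usually small.

**Lemma 7.** *Let $\eta\le2^{-2s-5}w^{-3}$. With probability $0.99$ over $M$, every $q$ satisfies $\mathbb E_x\,e_\eta(q,M,x)\le30s/w$.*

*Proof.* Fix $q$, and let $\eta'=2^{-s-5}w^{-2}$.

*Leaving one entry out.* Let $A=(y_1,\dots,y_j)$ be any list with $2w<j\le4w$, and let $A_{-i}$ omit entry $i$. Call $i$ *essential* for $q'$ if $P_{A_{-i}}(q,q')<\eta'$. Let $r(q')$ count the essential entries, and put $p(q')=P_A(q,q')$.

A window contains $r$ given entries with probability at most $2^{-r}$. It omits a given essential entry and ends at $q'$ with probability at most $\eta'$. Therefore

$$p(q')\le2^{-r(q')}+4w\eta'.$$

If $p(q')\ge8w\eta'$, this gives $r(q')\le1+\log(1/p(q'))$. The other states contribute at most $2^s\cdot8w\eta'\cdot4w=1$ to $\sum p(q')r(q')$. Since $p$ has entropy at most $s$, that sum is at most $s+2$.

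Entry $i$ is used with probability $w/j$, and the window then has matrix $P_{A_{-i},y_i}$. Hence

$$\frac1j\sum_{i=1}^j e_{\eta'}(q,A_{-i},y_i)\le\frac{s+2}{w}.\tag{2}$$

*Concentration.* This step follows [11]. For $2w<j\le4w$, put

$$\xi_j=e_{\eta'}(q,(y_1,\dots,y_{j-1}),y_j),\qquad \gamma_j=\mathbb E[\xi_j\mid y_1,\dots,y_{j-1}].$$

Condition on the multiset $\{y_1,\dots,y_j\}$ and on $y_{j+1},\dots,y_{4w}$. This determines every later $\xi$, and by (2) the conditional mean of $\xi_j$ is at most $(s+2)/w$. Using $e^\xi\le1+2\xi$ on $[0,1]$, we obtain $\mathbb E\exp(\sum\xi_j)\le e^{4(s+2)}$.

Conditioning in the forward order and using $e^{-\xi}\le1-\xi/2$, we obtain $\mathbb E\exp(\sum(\gamma_j/2-\xi_j))\le1$. By Cauchy–Schwarz,

$$\mathbb E\exp\Big(\tfrac14\sum\gamma_j\Big)\le e^{2(s+2)}.\tag{3}$$

*Returning to $M$.* Given the multiset $M$, the prefix $A=(y_1,\dots,y_{j-1})$ is a uniform sublist. So $P_A$ averages to $P_M$, and $P_{A,x}$ averages to $P_{M,x}$. If $P_M(q,q')<\eta$, then $P_A(q,q')\ge\eta'$ has probability at most $\eta/\eta'\le2^{-s}/w$. Writing $\bar e=\mathbb E_x\,e_\eta(q,M,x)$, we conclude that

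$$\bar e\le\mathbb E[\gamma_j\mid\text{multiset }M]+1/w .$$

Sum over the $2w$ values of $j$. Jensen's inequality and (3) give $\mathbb E\exp((w\bar e-1)/2)\le e^{2(s+2)}$. Markov's inequality and a union bound over the $2^s$ states finish the proof. ∎

Next we show that the items causing unusual transitions mostly avoid a random product. Let $u(q,q')$ be the least $u\ge0$ such that $P_x(q,q')>u$ for at most a $2s/w$ fraction of all items. Define

$$V'=\{x:\ P_x(q,q')>u(q,q')\text{ for some }q,q'\},$$
$$V=\{x:\ P_x(q,q')>\nu\,u(q,q')\text{ for some }q,q'\}.$$

**Lemma 8.** *There is an event $G$, determined by the random product $X$, such that $\mathbb P(G)\ge0.98$ and every $x\in V$ satisfies*

$$\mathbb P(x\in X\text{ and }G)\le\Delta\,\nu/|\Sigma|^k .$$

*Proof.* For each position $i$ and each of the at most $N^2$ entries of $F_i$, order $\Sigma$ by decreasing value of that entry, breaking ties in a fixed way. The *quantile* of a value in an order is its rank divided by $|\Sigma|$. Let $\rho_i(y)$ be the least quantile of $y$ over the orders for position $i$.

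Let $G$ be the event that both of the following hold.

- In every order for every position $i$, and for every $r$, the $r$th element of $U_i$ has quantile between $1/(K|U_i|)$ and $Kr/|U_i|$.
- $|X\cap V'|<K^d$.

For one order, the lower limit fails with probability at most $1/K$. If the upper limit fails at $r$, then a hypergeometric variable with mean at least $Kr/2$ is below $r$. By Chernoff's bound, this has probability at most $e^{-Kr/16}$. So the first condition fails with probability at most $kN^2(1/K+2e^{-K/16})\le0.01$. The second fails with probability at most $0.01$, because $\mathbb E|X\cap V'|\le2s\alpha N^2$.

Suppose that $G$ holds and $x\in X\cap V$, with $P_x(q,q')>\nu u(q,q')$. Expand $P_x(q,q')$ according to the states just before and just after each field with $a_i>0$. There are at most $N^{2J}\le\nu$ terms, so one term exceeds $u(q,q')$. This term is a product of one entry of each such $F_i(x_i)$ and a nonnegative factor that depends only on the other fields.

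Let $r_i$ be the rank of $x_i$ within $U_i$ in the order for that entry, with $r_i=1$ if $a_i=0$. Replacing any of the $x_i$ by earlier elements of $U_i$ cannot decrease the term. Thus $X\cap V'$ has at least $\prod r_i$ elements, and so fewer than $d$ positions have $r_i\ge K$.

At every other position,

$$1/K\le2^{a_iD}\rho_i(x_i)\le K^2 .$$

Since $2^D>K^4$, it follows that $a_i$ is the integer $\hat a_i(x)$ nearest to $-\log\rho_i(x_i)/D$. The vector $\hat a(x)$ depends only on $x$ and the table.

We have shown that $G$ and $x\in X$ force $a$ to differ from $\hat a(x)$ in fewer than $d$ coordinates. This has probability at most $\Delta$. Given any $a$, the probability that $x\in X$ is $\nu/|\Sigma|^k$. ∎

*Proof of Proposition 6.* Put $\eta=\nu^{-6}$, $\tau=10^5\nu^{10}$ and $\theta=\nu/\tau$. Since $\nu>K^4$, Lemma 7 applies to this $\eta$.

A *plain step* is a window from $M$ in which, with probability $1/2$, a uniform entry of $M$ is planted. Its matrix is

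$$P=\tfrac12P_M+\tfrac12\operatorname{avg}_{y\in M}P_{M,y}.$$

The stream $S_0$ lists $M$ and then takes $\tau$ plain steps. In $S_1$, each step is independently replaced, with probability $\theta$, by a window in which a uniform element of $X$ is planted. Here $X$ is a random product independent of $M$. Write $Q=\operatorname{avg}_{x\in X}P_{M,x}$.

Both streams have length at most $\nu^{12}$. Each element of $X$ is planted with probability at least $1-1/e$, and these events are negatively correlated. Chebyshev's inequality gives claim 2.

Call $(q,q')$ *surprising* if $P(q,q')<\eta/2$. Let $\pi(q)$ be the probability under $S_0$ of being at $q$ before a step, averaged over the $\tau$ steps. Define

$$f(x)=\sum_{(q,q')\text{ surprising}}\pi(q)\,P_{M,x}(q,q').$$

This function depends on $M$ but not on $X$.

*Only surprising transitions matter.* Fix $M$ and $X$. Form $\tilde Q$ from $Q$ by replacing each surprising transition with a fresh draw from $P$. Then $\tilde Q\le(3/\eta)P$ entrywise. Each row of $(1-\theta)P+\theta\tilde Q$ therefore has $\chi^2$-divergence at most $3\theta^2/\eta$ from the corresponding row of $P$.

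By the chain rule, the paths of these two chains have Kullback–Leibler divergence at most $3\tau\theta^2/\eta=3\cdot10^{-5}\nu^{-2}$. By Pinsker's inequality, their total variation distance is at most $0.004/\nu$.

The modified chain can be coupled with the run on $S_1$ until its first replacement. The expected number of replacements is at most $\theta\tau(\operatorname{avg}_{x\in X}f(x)+0.004/\nu)$. The final states under $S_0$ and $S_1$ are thus within distance

$$\sum_{x\in X}f(x)+0.008 .\tag{4}$$

*Items outside $V$.* At least a $2s/w$ fraction of all items have $P_x(q,q')\ge u(q,q')$. So with probability at least $1-4^se^{-8s}\ge0.99$, the list $M$ contains such an item for every pair $(q,q')$. Assume that it does.

We can write $f(x)=\sum\kappa(q,q')P_x(q,q')$ with nonnegative coefficients $\kappa$ that do not depend on $x$. Since $\operatorname{avg}_{y\in M}P_{M,y}\le2P$,

$$\sum\kappa(q,q')\,u(q,q')\le\sum_{y\in M}f(y)\le4w2^s\eta .$$

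Every $x\notin V$ therefore has $f(x)\le4\nu w2^s\eta$. These items contribute at most $4\nu^2w2^s\eta\le0.01$ to (4).

*Items in $V$.* A surprising pair has $P_M(q,q')<\eta$. By Lemma 7, with probability $0.99$ over $M$ we have $\mathbb E_xf(x)\le30s/w$. For such $M$, Lemma 8 gives

$$\mathbb E_X\Big[\mathbb 1_G\sum_{x\in X\cap V}f(x)\Big]\le\Delta\nu\cdot\frac{30s}{w}=30\Delta\alpha s\le0.01 .$$

The exceptional events for $M$ and $X$ have total probability at most $0.04$. Averaging over $X$, $M$ and the table, the distance is at most $0.04+0.01+0.01+0.008<0.1$. ∎

### 2.3 Space-complexity analysis

Suppose that Proposition 6 applies with $\nu^{12}\le n$. If $\alpha>8\lambda^2$, a cardinality estimate within a factor $\lambda$ would distinguish $S_0$ from $S_1$, contradicting claim 3. Likewise, the Jaccard index with $M$ is $1$ for $S_0$, and with probability $0.99$ it is at most $8/\alpha$ for $S_1$. A sufficiently large constant $\alpha$ therefore rules out constant accuracy. A correct algorithm must violate the hypothesis on $s\alpha$.

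*Proof of Theorem 2.* Take $K=200\ell N^2$ and $D=\lfloor4\log K\rfloor+1=O(b+\log L)$. Let $J=\lfloor L/(32D)\rfloor$, which is positive when $b\le cL$. Let $m=\lfloor\ell/(JD)\rfloor\ge16\ell/L$.

Group the bits into $k=Jm$ fields of $D$ bits, and fix any remaining bits to zero. Divide the fields into $J$ groups of $m$. In each group independently, give one uniformly chosen field $a_i=1$ and the others $a_i=0$.

Put $d=\lceil J/2\rceil$. A profile that differs from $\hat a$ in fewer than $d$ coordinates agrees with it on more than $J/2$ whole groups. This has probability at most $2^Jm^{-J/2}\le m^{-J/4}$, which we take as $\Delta$. Also $K^d/(200N^2)\ge k^d\ge1/\Delta$.

Let $\alpha$ be the least power of two above $8\lambda^2$, or the constant just described. Then $s\alpha>m^{J/4}/3000$. Taking logarithms proves the theorem. ∎

*Proof of Theorem 1.* For $\ell\le L^2$, either $b>cL$, or Theorem 2 with $s\le b\le L$ gives $b=\Omega(L\log(2\ell/L)/\log L)$. For longer items, fix all but $\lfloor L^2\rfloor$ bits to zero.

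For the upper bound, buffer $\beta\le L$ bits at a time, so that $k=\lceil\ell/\beta\rceil$. Then

$$\log\Phi\le J\log\big(e(1+k/J)\big)=O\!\left(\frac L\beta\log\frac{2\ell}L\right).\tag{5}$$

Choose $\beta=\lceil C'L\log(2\ell/L)/\log L\rceil$ with $C'$ a large constant. If $\beta\le L$, Proposition 4 gives sketch size $O(\sqrt L)$ and memory $O(\beta)$. Otherwise the claimed bound is $\Theta(L)$. In that case, fingerprint each item by XORing random $O(L)$-bit words indexed by position and bit, and feed the fingerprints to LogLog registers. ∎

*Proof of Theorem 3.* Let $\alpha$ be the constant above, $K=200\alpha kN^3$, $D=\lfloor4\log K\rfloor+1=O(b)$ and $J=\lfloor L/(12D)\rfloor$. If $J=0$, then $b=\Omega(L)$. Otherwise a uniform profile is $(1,\Delta)$-spread with $1/\Delta=\binom{J+k-1}{k-1}$, and $s\alpha\le K/(200N^2)$ holds automatically. Hence $b\ge s=\Omega((L/b)^{k-1})$, which is the lower bound.

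For the upper bound, $\Phi\le(J+1)^k$. Taking $\beta=\lceil L^{1-c/k}\rceil$ with $c$ small makes the sketch size in Proposition 4 at most $O(L^{1/3})$. ∎

## 3 Results

The table summarizes the memory needed at constant accuracy with a free random oracle.

| How items arrive | Memory in bits |
|---|---|
| Whole [2], [7] | $O(\log\log n)$ |
| In $k\ge2$ fields, $k$ fixed | $\Omega(\log^{1-1/k}n)$ and $O(\log^{1-c/k}n)$ |
| Bit by bit, $\ell=\Theta(\log n)$ | $\Theta(\log n/\log\log n)$ |
| Bit by bit, $\log^{1+\Omega(1)}n\le\ell\le n$ | $\Theta(\log n)$ |

We can also say what happens if one insists on a sketch about as small as HyperMinHash, or on double logarithmic memory overall.

**Corollary 9.** *Let items be bit-serial with $L\le\ell=O(L)$.*

*(a) Fix $p>1$. The least memory giving constant accuracy with sketch size $O((\log\log n)^p)$ is $\Theta(\log n/\log\log\log n)$.*

*(b) With memory $C\log\log n$, for a large constant $C$, the best approximation factor for cardinality is $n^{\Theta(1/\log\log n)}$.*

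*Proof.* Both lower bounds are cases of Theorem 2. The upper bound in (a) follows from Proposition 4 and (5), with $\beta$ a large multiple of $L/\log\log L$.

For (b), use $k=O(L/\log L)$ fields of $\beta=\lceil3\log L\rceil$ bits, and one register of $2\beta$ bits. At each field, hash the position, register and field to a word $h$ of $\beta$ bits and a new register. The *height* of an item is the number of steps with $h=0$. We store the maximum height $j^*$ and return $B^{j^*}$.

An item has height at least $j$ with probability at most $2^kB^{-j}$. So $B^{j^*}\le100\cdot2^k|X|$ with probability $0.99$.

For the other direction, we choose the branch $h=0$ or $h\ne0$ at each step, and track the set $\mathcal K$ of (register, suffix) pairs of the items that follow our choices. Group $\mathcal K$ by the suffix after the next field. Each group has some size $m\le B^3$.

- If $m\le B^2$, the number of distinct new registers with $h\ne0$ has mean at least $m/2$ and variance at most $2m^2/B$.
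- If $m>B^2$, the number with $h=0$ has mean at least $m/(2B)$ and variance at most $m/B$.

The variance bounds follow from Efron–Stein, as in Lemma 5. In either case, the count falls below half the stated bound on its mean with probability at most $32/B$.

Take the branch suited to the kind of group that covers at least half of $\mathcal K$. By Markov's inequality, with probability $1-64/B$ the quantity $B^{\text{height}}|\mathcal K|$ falls by a factor of at most $16$. At the end $|\mathcal K|\le B^2$, so $B^{j^*+2}\ge16^{-k}|X|$ with probability $1-64k/B$. The approximation factor is $2^{O(k+\beta)}=n^{O(1/\log\log n)}$. ∎

## 4 Conclusion

The double logarithmic size of HyperMinHash depends on hashing each item whole. When items are read bit by bit, a sketch of that size needs nearly logarithmic scratch space, whatever algorithm is used. The best possible total improves on MinHash by a factor of $\log\log n$ for short items, and by only a constant for slightly longer ones. This does not contradict the per-bucket bounds of [2], since one scratch area serves all buckets.

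Several questions remain. For a fixed number of fields, Theorem 3 determines the exponent only up to the constant multiplying $1/k$. We have not optimized the dependence on $\epsilon$ or any constants, and we have not tested BranchLogLog in practice. Finally, our lower bound uses the same transition table for every item, so it does not cover algorithms that are given a free counter of the items read.
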